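# Random Symmetries and Optimal Representativeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petzka et al. link flatness to generalization by perturbing all training features with one random matrix. The generalization gap then splits into a flatness term and a representativeness term. An isotropic matrix makes the second term $O(n^{-2/(4+m)})$ for $n$ samples in $m$ dimensions. We ask how small the best random matrix makes it, even if its law is chosen with knowledge of both the sample and the data distribution. For every smooth, rapidly decaying data distribution, the answer has exact order $n^{-2/(4+k)}$. The integer $k\in\{1,\dots,m\}$ is determined by the random matrices that preserve the distribution. It equals $m$ for positive densities with finitely many linear symmetries, but it can equal $1$ for a distribution with no linear symmetry at all. By duality, the same rate measures how far the risk of a model can exceed the maximum of its training loss over all weights of a layer. The main tool is a sharp rigidity inequality for random matrices that nearly preserve a distribution.

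## 1 Introduction

Flatness describes how the training loss reacts to changes of the weights, whereas generalization concerns changes of the data. Petzka, Kamp, Adilova, Sminchisescu and Boley [14] relate the two through the identity $w(Mz)=(wM)z$: multiplying the features $z$ by a matrix $M=I+A$ is a change of the next weight matrix $w$. Hence the loss surface predicts the risk whenever the randomly multiplied training sample resembles the data distribution. They call this resemblance *representativeness*.

With an isotropic $A$ and kernel density estimation, they obtain the rate $n^{-2/(4+m)}$. They suggest improving it through the shape and size of the perturbations, and their final theorem contains an infimum over distributions of feature matrices, which is left unevaluated. The room for improvement appears large. If each sample point could be perturbed in its own way, the error could be made zero. A shared random matrix still leaves infinitely many parameters to fit to the sample.

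Formally, consider a model $f(x)=\psi(w\phi(x))$ and a loss $\ell$ with values in $[0,1]$. Let $\mathcal E(f)$ be the risk, and let $\mathcal E_{emp}(w')$ be the empirical risk on a sample $S$ of size $n$ when $w$ is replaced by $w'$. For any distribution $\mu$ on $m\times m$ matrices, the generalization gap is

$$
\mathcal E_{gen}(f)=\underbrace{\mathbb E_{M\sim\mu}\,\mathcal E_{emp}(wM)-\mathcal E_{emp}(w)}_{\text{feature robustness }\mathcal E_{\mathcal F}(f,\mu)}
+\underbrace{\mathcal E(f)-\mathbb E_{M\sim\mu}\,\mathcal E_{emp}(wM)}_{\text{representativeness }\mathcal E_{Rep}(f,\mu)} .
\tag{1}
$$

Up to scaling, relative flatness is the second-order coefficient of the first term for isotropic $\mu$. We determine the optimal size of the second term. With overwhelming probability,

$$
\inf_\mu\ \sup_{f,\ell}\ |\mathcal E_{Rep}(f,\mu)|\ \asymp\ n^{-2/(4+k)}
$$

for an explicit integer $k$ attached to the data distribution. The lower bound holds for each distribution individually, including Gaussians. Earlier lower bounds of this kind concern convolution kernels chosen independently of the sample [7, 8], and earlier gains from symmetry concern a given group [18]. Appendix A compares these results with ours.

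The analysis has the following limitations. The feature map $\phi$ is fixed before sampling, the label set is finite, and the features have smooth, rapidly decaying densities. Constants depend on the distribution. Representativeness is measured uniformly over all heads $\psi$ and all layer widths, so bounds for restricted model classes can be smaller.

**Contribution.** We give (i) the exact order of optimal representativeness for every such distribution, together with its dependence on the perturbation radius for a class containing all positive densities; (ii) a sharp rigidity inequality for random linear maps; and (iii) the optimal remainder in risk bounds that use an average or a maximum of the perturbed training loss.

## 2 Optimal Representativeness

In this section we express the problem as an approximation problem for measures and give its dual form.

**Setting.** Let $P$ be the law of $(z,y)=(\phi(x),y)$ on $\mathbb R^m\times\mathcal Y$, with $\mathcal Y$ finite. We assume throughout that $P$ is *regular*: it has densities $p_y\in C^2(\mathbb R^m)$ with

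$$\sup_z\,(1+|z|)^j\,|\partial^\alpha p_y(z)|<\infty\qquad\text{for all } j\ge0,\ |\alpha|\le2 .$$

Let $P_n$ be the empirical measure of $n$ independent samples $(z_i,y_i)$. For a matrix $M$, write $M*P$ for the law of $(Mz,y)$. For distributions $\mu,\nu$ on matrices, write $\mu*P=\int M*P\,\mu(dM)$, and write $\mu*\nu$ for the law of the product of independent matrices. We use $PL=\int L\,dP$ and $\|\sigma\|_{TV}=\sup_E|\sigma(E)|$. The norm $\|M\|$ is the operator norm. Positive constants $c,C$ depend only on $P$ and may change from line to line.

With $L(z,y)=\ell(\psi(wz),y)$, we have $\mathcal E_{Rep}(f,\mu)=(P-\mu*P_n)L$. Every $L$ with values in $[0,1]$ arises from a model, namely

$$
w=I,\qquad \psi(z)=(L(z,y))_{y\in\mathcal Y},\qquad \ell(\hat y,y)=\hat y_y. \tag{2}
$$

The worst case over models is therefore a total variation distance.

**Definition 1.** The *optimal representativeness* of the sample is

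$$R_n=\inf_\mu\|\mu*P_n-P\|_{TV},$$

where $\mu$ ranges over all distributions on $\mathbb R^{m\times m}$. We write $R_n(\delta)$ when $\mu$ must be carried by $\{\|M-I\|\le\delta\}$.

The infimum is taken after the sample is drawn.

**Labels.** We hold labels fixed under perturbation, so (1) needs no assumption on them. In [14], a perturbed point receives its true label. The two conventions agree when labels are constant along the perturbations. In general, the convention of [14] makes the loss a function of $z$ alone, and it is covered by our results with $|\mathcal Y|=1$.

**From measures to loss surfaces.** Optimal representativeness is also the largest amount by which the risk can exceed the entire loss surface of the layer.

**Proposition 2.** *For every sample,*

$$R_n=\sup_L\Big[PL-\sup_{M\in\mathbb R^{m\times m}}(M*P_n)L\Big],$$

*where $L$ ranges over smooth, compactly supported functions with values in $[0,1]$. The value is unchanged if $L$ must vanish near every sample point.*

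**Example: isotropic perturbations.** Let $\mu_h$ be the law of $I+h\xi O$, where $O$ is Haar distributed on $O(m)$ and $\xi$ is independent with density $m\xi^{m-1}$ on $[0,1]$. It spreads each $z$ uniformly over the ball with center $z$ and radius $h|z|$. This distribution belongs to the family constructed in [14, Proposition 2].

## 3 Random Symmetries

A distribution $\mu$ with $\mu*P=P$ spreads the sample without introducing bias. We call it a *random symmetry* of $P$. The individual matrices in its support need not preserve $P$. For instance, they may discard part of the feature vector and generate it afresh. The next definition removes this part.

**Definition 3.** Let $r$ be the least integer for which there are a matrix $\pi\in\mathbb R^{r\times m}$ and a distribution $\nu$ on $\mathbb R^{m\times r}$ with $\nu*(\pi*P)=P$. We call $Q=\pi*P$ a *core* of $P$, and we call $P$ *irreducible* if $r=m$. With $G=\{M\in\mathbb R^{r\times r}:M*Q=Q\}$, the *essential dimension* of $P$ is

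$$k=r-\max_{u\in\mathbb R^r}\dim(Gu).$$

By minimality, $\pi$ has rank $r$, so $Q$ is regular. We normalize $\pi$ so that $\mathbb E_Q\,uu^\top=I$. Then $G$ is a closed subgroup of $O(r)$. Its orbits lie in spheres, so $1\le k\le m$. Moreover, $k=m$ exactly when $P$ is irreducible and $G$ is finite. Theorem 5 holds for every core, so $k$ does not depend on the choice.

**Rigidity.** On a core, even approximate random symmetries consist of approximate symmetries. We measure the error by the halfspace norm

$$\|\sigma\|_{hs}=\sup_{v,t,y}\big|\sigma(\{u:\langle v,u\rangle\le t\}\times\{y\})\big| .$$

Put $D(M)=\min\{1,\operatorname{dist}(M,G)^2\}$, with distance in the Frobenius norm.

**Theorem 4.** *Let $Q$ be a core of $P$. There is $c>0$ such that every distribution $\mu$ on $\mathbb R^{r\times r}$ satisfies*

$$\|\mu*Q-Q\|_{hs}\ \ge\ c\ \mathbb E_{M\sim\mu}\,D(M).$$

The square in $D$ cannot be replaced by a lower power, since $M=(1\pm h)I$ with a random sign changes $Q$ by $O(h^2)$. Passing to a core is also necessary: if $r<m$, then $\nu*\pi$ is a random symmetry of $P$ consisting of singular matrices.

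The difficulty is that the errors of different matrices may cancel in the average. To exclude this, we multiply independent copies of $M$ until the product leaves a fixed neighborhood of $G$. If the inequality fails badly, this takes $O(1/\mathbb E D(M))$ steps on average and accumulates almost no error. In the limit we obtain an exact random symmetry away from $G$, which a core does not have.

## 4 The Optimal Rate

We can now state the main result.

**Theorem 5.** *Let $P$ be regular with essential dimension $k$. For all sufficiently large $n$, with probability at least $1-2\exp(-cn^{k/(4+k)})$,*

$$c\,n^{-2/(4+k)}\ \le\ R_n\ \le\ C\,n^{-2/(4+k)} .$$

*The upper bound is attained by a distribution $\mu$ that does not depend on the sample. If $k=m$, it is attained by $\mu_h$ with $h=n^{-1/(4+m)}$.*

Thus only $m$ exponents are possible, and no regular distribution admits a rate faster than $n^{-2/5}$. Additional smoothness does not help, and neither does fitting $\mu$ to the sample. A rate-optimal $\mu$ projects to the core, adds isotropic noise, applies a random element of $G$, and regenerates the discarded coordinates.

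For the lower bound, let $h=n^{-1/(4+k)}$ and suppose that some $\mu$ has error much smaller than $h^2$. Linear maps pull halfspaces back to halfspaces, so $\mu*P_n$ and $\mu*P$ differ by $O(n^{-1/2})$ in the halfspace norm, simultaneously for all $\mu$. By Theorem 4, $\mu$ then moves points across the orbits of the core by much less than $h$. Such movement cannot remove the sampling fluctuations at scale $h$, whose total mass is of order $(nh^k)^{-1/2}=h^2$.

**The perturbation radius.** Flatness is a local notion, so small radii are of particular interest.

**Theorem 6.** *Let $P$ be regular and irreducible. For all sufficiently large $n$ and each $\delta\in[n^{-1/(4+m)},1]$, with probability at least $1-2\exp(-cn^{k/(4+k)})$,*

$$c\,(n\delta^{m-k})^{-2/(4+k)}\ \le\ R_n(\delta)\ \le\ C\,(n\delta^{m-k})^{-2/(4+k)} .$$

*The constants do not depend on $\delta$.*

At the radius $\delta=n^{-1/(4+m)}$ used in [14], the rate is $n^{-2/(4+m)}$ however symmetric $P$ is. At any fixed radius, the full exponent of Theorem 5 is reached.

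## 5 Consequences for Flatness

Combining (1), Proposition 2 and Theorem 5 gives matching statements about loss surfaces.

**Corollary 7.** *With the probability in Theorem 5, the following hold.*

*(i) For one sample-independent $\mu$, every model satisfies $\mathcal E_{gen}(f)\le\mathcal E_{\mathcal F}(f,\mu)+Cn^{-2/(4+k)}$.*

*(ii) Some model with a smooth head has zero empirical risk on a neighborhood of its weight matrix $w$, and yet*

$$\mathcal E(f)\ \ge\ \sup_{w'}\mathcal E_{emp}(w')+c\,n^{-2/(4+k)} .$$

The model in (ii) is a global minimizer whose relative flatness measure is zero. The supremum ranges over all weights of the layer. Consider therefore any uniform bound of the form

$$\text{risk}\le\text{empirical risk}+\text{sharpness of the layer}+\text{remainder},$$

where sharpness is an average or a maximum of loss increases over any set of perturbations. Its remainder must be at least $cn^{-2/(4+k)}$.

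The displayed inequality in (ii) does not depend on the particular loss in (2). For the squared loss with one-hot labels $e_y$, the map $\hat y\mapsto(|\hat y-e_y|^2)_y$ has Jacobian $-2I$ at zero. By the inverse function theorem, some smooth head has loss $1+\epsilon_0L(z,y)$, where $\epsilon_0>0$ depends only on $|\mathcal Y|$. This multiplies the excess by $\epsilon_0$.

**The coefficient of sharpness.** The lower bound concerns the coefficient one that (1) places on feature robustness. At minimizers, this is an exact threshold.

**Proposition 8.** *Suppose that the regularity assumption holds for derivatives up to order $2j$. Let $\eta>0$ and $\delta=n^{-1/(4j+m)}\le1/2$. There are a distribution $\mu$ on $\{\|M-I\|\le\delta\}$ and a function $\epsilon_n\ge0$ of the sample, with $\mathbb E\epsilon_n\le C_{j,\eta}\,n^{-2j/(4j+m)}$, such that*

$$\mathcal E_{gen}(f)\le(1+\eta)\,\mathcal E_{\mathcal F}(f,\mu)+\epsilon_n$$

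*for every model satisfying $\mathcal E_{emp}(wM)\ge\mathcal E_{emp}(w)$ whenever $\|M-I\|\le\delta$.*

For Schwartz densities, any coefficient above one thus permits exponents arbitrarily close to $1/2$, at the price of a more slowly shrinking radius. With coefficient one, the exponent stays at $2/(4+k)$ even for global minimizers.

## 6 Examples

Irreducibility is often easy to check.

**Proposition 9.** *If $\sum_yp_y$ does not vanish identically on any line through the origin, then $P$ is irreducible.*

**Positive densities.** A positive density with finitely many linear symmetries has $k=m$. Here no change of shape, size or sample dependence improves the isotropic construction of [14] by more than a constant factor.

**Gaussian classes.** Suppose that the classes are Gaussian with a common nonsingular covariance, and that their means span a subspace of dimension $j$. Then $P$ is irreducible. In coordinates where the class covariance is $I$, its symmetries are the orthogonal maps that fix the means. Hence $k=\min\{m,j+1\}$, and every value of $k$ occurs. If $|\mathcal Y|\le m$ and the means form a centered simplex, as in neural collapse [13], then $R_n\asymp n^{-2/(4+|\mathcal Y|)}$.

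**A fast rate without symmetry.** Let $z=(t,t\xi)$. Here $t$ has smooth class densities and support $[1,2]$, and $\xi\in\mathbb R^{m-1}$ is independent of $(t,y)$ with a smooth, compactly supported density. Take $\pi z=t$, and let $\nu$ be the law of the column $(1,\xi)$. This gives $r=k=1$, so $R_n\asymp n^{-2/5}$ in every dimension.

Now let $m\ge3$, and let the support of $\xi$ be a convex body with no nontrivial affine symmetry. A matrix preserving $P$ preserves the set of outermost points of the support along rays, which is the face $t=2$. It therefore fixes this face pointwise and equals $I$. So the ordinary symmetry group of $P$ does not determine the rate.

## 7 Discussion and Conclusion

A random matrix can make a sample representative in two ways. It can apply an exact random symmetry at no cost, or it can blur the sample at a cost quadratic in the amount of blur. Our results show that, up to constants, nothing else helps. The exponent available to the decomposition (1) is therefore a property of the feature distribution, and a better exponent requires different features or a restricted class of heads.

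We have not determined the optimal constants, the dependence on the radius for reducible distributions, or the rate when the features are learned from the same sample.

---

**Organization of the Appendix.** Appendix A discusses related work. Appendix B lists the standard facts we use (B.1) and proves Proposition 2 (B.2), Theorem 4 (B.3), Theorems 5 and 6 (B.4), and Propositions 8 and 9 (B.5).

## A Related Work

The decomposition (1), the matrices $\mu_h$ and the upper rate $n^{-2/(4+m)}$ are due to Petzka et al. [14]. Taleghani et al. [19] adapt this analysis to convolutional networks. Miyagawa [12] derives generalization from flatness under a local covering assumption. Dinh et al. [9] show that sharp minima can generalize, and Wen et al. [20] construct flattest minima that do not. Corollary 7 applies to every regular distribution, controls the whole loss surface of a layer, and has a matching upper bound. Bounds such as that of Foret et al. [10] perturb all weights and include a complexity term, so they are outside its scope.

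Devroye and Penrod [8] prove that, for every density on the line, the expected $L^1$ error of a nonnegative convolution kernel is at least of order $n^{-2/5}$ for any deterministic bandwidth. Devroye [7] allows the kernel to change with $n$. Theorem 5 is in this tradition, but its kernels vary with location, need not be local, and may be fitted to the sample. Nonnegativity alone does not explain the result, because location-dependent bandwidths can remove second-order bias [1]. The obstruction here is that all points share one distribution of linear maps.

Chen et al. [6] analyze augmentation by a given group as variance reduction. Tahmasebi and Jegelka [18] obtain density estimation rates governed by the dimension of the orbit space, and [17] studies partial augmentation. Our upper bound uses this known mechanism. The new points are the converse for arbitrary random linear maps and the need to pass to the core.

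Yang et al. [21] search for symmetries by training a random linear map to preserve the data distribution. In the label-preserving case, Theorem 4 gives a quantitative identifiability guarantee for this objective on regular irreducible distributions.

Exact stationarity under random matrices is a classical subject [3, 11]. Step 1 of B.3 uses two of its standard ideas: idempotent limits of convolution powers, and the martingale argument of Furstenberg and of Guivarc'h and Raugi (see [4]). We claim no novelty for that qualitative step. Proposition 8 uses the generalized jackknife of [15].

## B Proofs

### B.1 Standard facts

**Norms and tightness.** We have $\|\cdot\|_{hs}\le\|\cdot\|_{TV}$, and neither norm increases under $\sigma\mapsto\mu*\sigma$. The one-dimensional marginals of a regular $P$ have uniformly bounded densities. Hence, for every nonzero matrix $N$,

$$P(|Nz|\le t)\le Ct/\|N\|. \tag{3}$$

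In particular, a family of matrix distributions $\mu_j$ is tight whenever the family $\mu_j*P$ is tight. The same holds for $Q$.

**Concentration** [2]. Halfspaces form a VC class, so $\mathbb E\|P_n-P\|_{hs}\le Cn^{-1/2}$.

If replacing one sample point changes a statistic by at most $b/n$, McDiarmid's inequality bounds each tail at distance $t$ from the mean by $\exp(-2nt^2/b^2)$. This applies with $b=1$ to $R_n$, to $R_n(\delta)$, and to $\|\mu*P_n-P\|_{TV}$ for fixed $\mu$. The first two are universally measurable, being infima of a Borel function over a Polish space.

For $|F|\le2$, Bernstein's inequality bounds the deviation of the sample mean of $F$ by $\sqrt{2x\,\mathbb EF^2/n}+2x/n$, with probability at least $1-2e^{-x}$.

**Orbits** [5, Chapters IV and VI]. Let $G\subset O(r)$ be a closed subgroup with Lie algebra $\mathfrak g$ and maximal orbit dimension $r-k$. By the principal orbit and slice theorems, there is an open dense set of *principal* points $u_0$ with the following properties.

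- The space $V=(\mathfrak gu_0)^\perp$, which contains $u_0$, has dimension $k$.
- The stabilizer $\Gamma$ of $u_0$ fixes $V$ pointwise.
- For a small ball $V_0\subset V$ around $u_0$, the map $(g\Gamma,v)\mapsto gv$ is a diffeomorphism from $G/\Gamma\times V_0$ onto a neighborhood of $Gu_0$.

Every orbit meets $V$, since a point of the orbit nearest to $u_0$ is orthogonal to $\mathfrak gu_0$.

### B.2 Proof of Proposition 2

For all $L$ and $\mu$,

$$PL-\sup_M(M*P_n)L\le(P-\mu*P_n)L\le\|\mu*P_n-P\|_{TV}.$$

So the supremum in the proposition is at most $R_n$.

For the converse, let $\Omega$ be the closure of $\{(Mz_1,\dots,Mz_n):M\in\mathbb R^{m\times m}\}$ in the compact space $(\mathbb R^m\cup\{\infty\})^n$. Set $L(\infty,y)=0$ and $\hat L(\omega)=\frac1n\sum_iL(\omega_i,y_i)$. Then $\hat L$ is continuous, and $\sup_M(M*P_n)L=\max_\rho\rho\hat L$ over the compact convex set of probability measures $\rho$ on $\Omega$. The expression $PL-\rho\hat L$ is affine and continuous in each argument. Sion's minimax theorem [16] gives

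$$\sup_L\min_\rho\,(PL-\rho\hat L)=\min_\rho\sup_L\,(PL-\rho\hat L).$$

Fix $\omega\in\Omega$, and let $\mathcal I$ index its finite coordinates. The subspace $\{(Mz_i)_{i\in\mathcal I}:M\in\mathbb R^{m\times m}\}$ is closed, so some $M$ satisfies $Mz_i=\omega_i$ for all $i\in\mathcal I$. The solution $M(\omega)$ of least Frobenius norm is a Borel function of $\omega$. Let $\mu$ be its law under $\rho$. Since $L\ge0$, we have $\rho\hat L\le(\mu*P_n)L$, and so

$$\sup_L\,(PL-\rho\hat L)\ge\sup_L\,(P-\mu*P_n)L=\|\mu*P_n-P\|_{TV}\ge R_n.$$

Finally, multiply $L$ by a smooth cutoff that vanishes near each $z_i$ and equals one outside a set of arbitrarily small probability. This changes $PL$ arbitrarily little and does not increase any $(M*P_n)L$. ∎

### B.3 Proof of Theorem 4

Let $\Phi$ be the standard normal distribution function. For a finite signed measure $\sigma$ on $\mathbb R^r\times\mathcal Y$, put

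$$\Theta\sigma(v,t,y)=\int\Phi(t-\langle v,u\rangle)\,\sigma(du\times\{y\}).$$

Let $\|\sigma\|_2$ be the $L^2$ norm of $\Theta\sigma$, with $(v,t)$ standard Gaussian and $y$ uniform. Since $\Phi(t-\langle v,u\rangle)$ is an average of halfspace indicators, $\|\sigma\|_2\le\|\sigma\|_{hs}$. The continuous function $\Theta\sigma$ determines all one-dimensional projections of $\sigma$ after Gaussian convolution. It therefore determines the Fourier transform of $\sigma$, so $\Theta$ is injective.

For probability measures, $\|\sigma_j-\sigma\|_2\to0$ is equivalent to weak convergence. One direction is dominated convergence. For the other, any subsequence has a further subsequence along which $\Theta\sigma_j\to\Theta\sigma$ almost everywhere. The smoothed projections then converge weakly for almost every $v$. Taking $r$ linearly independent such vectors gives tightness, and injectivity identifies the limit.

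**Step 1: every random symmetry $\mu$ of $Q$ is carried by $G$.** The averages $\frac1j\sum_{i=1}^j\mu^{*i}$ are random symmetries, so they are tight by (3). A subsequential limit $\eta$ satisfies $\eta*Q=Q$ and $\eta*\mu=\eta$, and consequently $\eta*\eta=\eta$.

Let $\lambda$ be either $\mu$ or $\eta$, and take independent $X\sim\eta$ and $M\sim\lambda$. The conditional mean of $\Theta(XM*Q)$ given $X$ is $\Theta(X*Q)$. Also, $XM$ has the same law as $X$. Hence

$$\mathbb E\|XM*Q-X*Q\|_2^2=\mathbb E\|XM*Q\|_2^2-\mathbb E\|X*Q\|_2^2=0.$$

By continuity,

$$XM*Q=X*Q\qquad\text{for all }X\in\operatorname{supp}\eta,\ M\in\operatorname{supp}\lambda. \tag{4}$$

Fix $X_*\in\operatorname{supp}\eta$. Integrating (4) over $X$, with $\lambda=\eta$ and $M=X_*$, gives $\eta*(X_**Q)=Q$. Thus $P=(\nu*\eta)*(X_*\pi*P)$. If $X_*$ were singular, $X_*\pi$ would factor through a space of dimension less than $r$, contradicting minimality. So $X_*$ is invertible. Now (4) with $\lambda=\mu$ and $X=X_*$ gives $M*Q=Q$ for all $M\in\operatorname{supp}\mu$.

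**Step 2: a bound for single matrices.** The set $\mathcal U=\{X:\operatorname{dist}(X,G)\le1/2\}$ is compact and consists of invertible matrices. We claim that, for some $c_0>0$,

$$\|XM*Q-X*Q\|_2^2\ge c_0D(M)\qquad\text{for all }X\in\mathcal U\text{ and all }M. \tag{5}$$

Otherwise there are $X_j\to X\in\mathcal U$ and $M_j\notin G$ for which the left side divided by $D(M_j)$ tends to zero. Since $D\le1$, we have $X_jM_j*Q\to X*Q$ weakly. By (3), the $M_j$ are bounded, and all their limit points lie in $G$. Hence $t_j=\operatorname{dist}(M_j,G)\to0$.

Multiplying $M_j$ on the right by an element of $G$ changes neither side of (5). We may therefore assume that $I$ is a nearest point of $G$ to $M_j$. Then $M_j=I+t_jW_j$, where $W_j\perp\mathfrak g$ has Frobenius norm one. Pass to a subsequence with $W_j\to W$. The functions $\Theta(X_jM_j*Q-X_j*Q)/t_j$ tend to zero in $L^2$, and they converge pointwise to

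$$-\int\Phi'(t-\langle X^\top v,u\rangle)\,\langle X^\top v,Wu\rangle\,Q(du\times\{y\}).$$

This continuous function therefore vanishes identically. As $X$ is invertible, we may replace $X^\top v$ by $e^{sW^\top}v$, which gives $\frac{d}{ds}\Theta(e^{sW}*Q)=0$ for all $s$. Thus $W\in\mathfrak g$. This is impossible, because $W\perp\mathfrak g$ and $W\neq0$.

**Step 3: stopping the product.** Given $\mu$, put $\epsilon=\|\mu*Q-Q\|_{hs}$ and $a=\mathbb E_\mu D$. Suppose that $a>0$ and $\epsilon\le c_0a/4$. Let $M_1,M_2,\dots$ be independent with law $\mu$, and define

$$X_0=I,\qquad X_j=M_1\cdots M_j,\qquad Y_j=\Theta(X_j*Q-Q),\qquad T=\inf\{j:X_j\notin\mathcal U\}.$$

We have $\|Y_j\|\le1$ in $L^2$. Write $\mathbb E_j$ for expectation given $M_1,\dots,M_j$. On $\{T>j\}$, inequality (5) gives

$$
\begin{aligned}
\mathbb E_j\|Y_{j+1}\|^2-\|Y_j\|^2
&=\mathbb E_j\|Y_{j+1}-Y_j\|^2+2\big\langle Y_j,\Theta\big(X_j*(\mu*Q-Q)\big)\big\rangle\\
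&\ge c_0a-2\epsilon\ \ge\ c_0a/2 .
\end{aligned}
$$

Summing yields $1\ge\mathbb E\|Y_{T\wedge j}\|^2\ge\frac{c_0a}{2}\,\mathbb E(T\wedge j)$. Hence $\mathbb ET\le2/(c_0a)$. On the other hand,

$$\mathbb E[X_{T\wedge j}*Q]-Q=\sum_{i<j}\mathbb E\big[\mathbf 1_{T>i}\,X_i*(\mu*Q-Q)\big].$$

Evaluate this on a halfspace and let $j\to\infty$. The law $\lambda$ of $X_T$ then satisfies

$$\|\lambda*Q-Q\|_{hs}\le\epsilon\,\mathbb ET\le\frac{2\epsilon}{c_0a}.$$

If the theorem were false, $\epsilon/a$ could be made arbitrarily small. We would obtain distributions $\lambda_j$ on the closed set $\{\operatorname{dist}(\cdot,G)\ge1/2\}$ with $\lambda_j*Q\to Q$ weakly. By (3), they have a subsequential limit. That limit is a random symmetry carried by the same set, contradicting Step 1. ∎

### B.4 Proofs of Theorems 5 and 6

We need one lemma for the upper bounds and one for the lower bounds. Write $q_y$ for the densities of $Q$. For invertible $X$, the densities of $X*Q$ are $q^X_y(u)=|\det X|^{-1}q_y(X^{-1}u)$.

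**The upper bound.** Let $G_s=\{g\in G:\|g-I\|\le s\}$, and let $\gamma_s$ be Haar measure conditioned on $G_s$. In the next lemma, $\mu_h$ is taken in dimension $r$.

**Lemma 10.** *Let $Q$ be any regular distribution on $\mathbb R^r\times\mathcal Y$, with empirical measure $Q_n$. Let $G\subset O(r)$ be any closed subgroup that preserves $Q$, with maximal orbit dimension $r-k$. For $0<h\le1/2$ and $0<s\le1$,*

$$\|\gamma_s*\mu_h*Q-Q\|_{TV}\le Ch^2,\qquad
\mathbb E\|\gamma_s*\mu_h*(Q_n-Q)\|_{TV}\le C(nh^ks^{r-k})^{-1/2}.$$

*Proof.* On $\|X-I\|\le1/2$, the derivatives of $q_y^X(u)$ in $X$ up to order two are dominated by an integrable function of $u$. The mean of $\mu_h$ is $I$, so Taylor's formula gives $\|\mu_h*Q-Q\|_{TV}\le Ch^2$. Since $\gamma_s*Q=Q$, the first bound follows.

For the second bound, take $V$ and $\Gamma$ from B.1. The compact manifold $G/\Gamma$ has dimension $r-k$, so $G$ is covered by at most $Cs^{-(r-k)}$ sets $G_sg_i\Gamma$. For $l\in\mathbb Z$, let $A_l=\{2^l\le|u|<2^{l+1}\}$, and choose an $h2^l$-net of $A_l\cap V$ with at most $Ch^{-k}$ points. Apply each $g_i$ to this net to obtain a set of centers.

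Every orbit meets $V$, and $\Gamma$ fixes $V$. We can therefore partition $A_l$ into at most $Ch^{-k}s^{-(r-k)}$ Borel cells, each with a center $x_0$, such that every $u$ in the cell has the form

$$u=gx,\qquad g\in G_s,\quad |x-x_0|\le h|x_0|.$$

Write $\mathrm{Unif}(x,\rho)$ for the uniform law on the ball with center $x$ and radius $\rho$. For such $u$,

$$\gamma_s*\mu_h*\delta_u=\gamma_s*g*\mathrm{Unif}(x,h|x|)\ \le\ C\,\gamma_{2s}*\mathrm{Unif}(x_0,3h|x_0|).$$

Indeed, the first ball lies in the second and has comparable volume. Likewise, $G_sg\subset G_{2s}$, and both sets have Haar measure of order $s^{\dim G}$.

Fix a cell $E$ and a label. Their contribution to $\gamma_s*\mu_h*(Q_n-Q)$ has a density with respect to the probability measure $\gamma_{2s}*\mathrm{Unif}(x_0,3h|x_0|)$. At each point, this density has mean zero and variance at most $CQ(u\in E)/n$. The expected total variation of the contribution is thus at most $C\sqrt{Q(u\in E)/n}$. Summing with Cauchy–Schwarz within each shell gives

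$$C(nh^ks^{r-k})^{-1/2}\sum_{l\in\mathbb Z}\sqrt{Q(u\in A_l)}.$$

The series converges because the densities are bounded and decay rapidly. ∎

**Test functions for the lower bound.** From now on, $Q$ is a core and $G$ is its full symmetry group. Choose a label $y_0$ and a principal point $u_0$ with $q_{y_0}(u_0)>0$. By B.1, a neighborhood of the orbit $Gu_0$ has smooth product coordinates $(\tau,\theta)$, where $\tau\in\mathbb R^k$ and $\theta\in Gu_0$, with

$$\tau(gu)=\tau(u),\qquad\theta(gu)=g\theta(u).$$

After an affine change of $\tau$, its range contains $[0,1]^k$, and $q_{y_0}\ge c$ on the compact set $\mathcal K=\tau^{-1}([0,1]^k)$.

Fix a nonzero $\beta\in C_c^\infty((0,1)^k)$ with $|\beta|\le1$ and $\int\beta=0$. For $h\le1/2$, consider the functions

$$b(u,y)=\mathbf 1_{y=y_0}\ \beta\big(\tau(u)/h-i\big)\,\chi(\theta(u)),\qquad i\in\{0,\dots,\lfloor1/h\rfloor-1\}^k,$$

extended by zero outside $\mathcal K$. We use two families.

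- In the *invariant family*, $\chi\equiv1$. It has $J\asymp h^{-k}$ members. Put $\zeta\equiv0$.
- In the *local family* at scale $s\in[h,1]$, $\chi$ ranges over the functions $(1-|\theta-\theta_l|/s)_+$ for a maximal $2s$-separated set $\{\theta_l\}\subset Gu_0$. It has $J\asymp h^{-k}s^{-(r-k)}$ members. Put $\zeta(X)=\|X-I\|/s$.

In either family $b_1,\dots,b_J$, the sets $\{b_j\ne0\}$ are disjoint and have probability at most $C/J$, and $Qb_j^2\ge c/J$. For $e\in\{\pm1\}^J$, let $L_e=\sum_je_jb_j$. This function is bounded by one, supported in $\mathcal K\times\{y_0\}$, and $C/h$-Lipschitz in $u$. We claim that, for all $X\in\mathbb R^{r\times r}$,

$$|(X*Q-Q)L_e|\le C\big(h\sqrt{D(X)}+D(X)\big), \tag{6}$$

$$|L_e(Xu,y)-L_e(u,y)|\le C\big(\sqrt{D(X)}/h+\zeta(X)\big). \tag{7}$$

Both are trivial if $X\notin\mathcal U$. Otherwise, let $g\in G$ be nearest to $X$.

For (6), the function $q_{y_0}^X-q_{y_0}=q_{y_0}^X-q_{y_0}^g$ has $C^1(\mathcal K)$ norm at most $C\operatorname{dist}(X,G)$, because $q_{y_0}$ is $C^2$. Integrate it against $L_e$ in the coordinates $(\tau,\theta)$, whose Jacobian is smooth. Since $\int\beta=0$, integration over each cube of side $h$ gains a factor $h$.

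For (7), the values of $L_e$ at $Xu$, $gu$ and $u$ all vanish unless $|u|\le C$. The Lipschitz bound then gives $|L_e(Xu,y)-L_e(gu,y)|\le C\operatorname{dist}(X,G)/h$. The difference $|L_e(gu,y)-L_e(u,y)|$ is zero for the invariant family. For the local family, it is at most $C\|g-I\|/s\le C\zeta(X)$.

**Fluctuations that cannot be removed.** Since $P=\nu*Q$, we may generate the sample as $z_i=B_iu_i$, with $(u_i,y_i)\sim Q$ and $B_i\sim\nu$ all independent. For $N\in\mathbb R^{r\times m}$, put

$$a(N)=\mathbb E_{B\sim\nu}D(NB).$$

We use the local family only for irreducible $P$, in coordinates where $P=Q$ and $\pi=B=I$.

**Lemma 11.** *Suppose that $\log n\le J\le n$, and put $\varepsilon=\sqrt{J/n}$. There are $c_1,C_1>0$, independent of $h$ and $s$, with the following property. With probability tending to one as $n\to\infty$, uniformly in $h$ and $s$, some $e\in\{\pm1\}^J$ satisfies*

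$$(N*P_n-Q)L_e\ \ge\ \varepsilon\big(c_1-C_1\varepsilon-C_1\zeta(N)\big)-C_1\Big(\frac\varepsilon h+h\Big)\sqrt{a(N)}-C_1a(N) \tag{8}$$

*simultaneously for all $N\in\mathbb R^{r\times m}$.*

*Proof.* Let $\mathbb P$ and $\mathbb P_n$ be the law and the empirical measure of the triples $(B_i,u_i,y_i)$. Put $\xi_j=(\mathbb P_n-\mathbb P)b_j$ and $Z=\sum_j|\xi_j|$, where $b_j$ is evaluated at $(u,y)$.

For large $n$, the variance $v_j$ of $b_j$ is at least $c/J\ge c/n$. Hence

$$\mathbb E\xi_j^4\le3v_j^2/n^2+4v_j/n^3\le C(\mathbb E\xi_j^2)^2.$$

Hölder's inequality gives $\mathbb E|\xi_j|\ge(\mathbb E\xi_j^2)^{3/2}(\mathbb E\xi_j^4)^{-1/2}\ge c(nJ)^{-1/2}$. Thus $\mathbb EZ\ge2c_1\varepsilon$ for some $c_1>0$. Replacing one triple changes $Z$ by at most $2/n$, so $Z\ge c_1\varepsilon$ with probability at least $1-\exp(-c_1^2J/2)$.

Define $F_{e,N}(B,u,y)=L_e(NBu,y)-L_e(u,y)$. For the choice $e_j=\operatorname{sign}\xi_j$, with ties broken arbitrarily,

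$$(N*P_n-Q)L_e=Z+\mathbb PF_{e,N}+(\mathbb P_n-\mathbb P)F_{e,N}. \tag{9}$$

Averaging (6) and the square of (7) over $X=NB$ gives, for every $e$,

$$|\mathbb PF_{e,N}|\le C\big(h\sqrt{a(N)}+a(N)\big),\qquad
(\mathbb PF_{e,N}^2)^{1/2}\le C\big(\sqrt{a(N)}/h+\zeta(N)\big). \tag{10}$$

If $a(N)\ge1/2$, then (8) holds for large $C_1$, because its left side is at least $-2$. If $a(N)<1/2$, then $\|NB\|\le2$ with probability at least $1/2$. Choose $t$ with $Q(|u|>t)\le1/4$. Then $P(|Nz|\le2t)\ge1/4$, and (3) gives $\|N\|\le C$. It therefore remains to bound the last term of (9) on a fixed ball of matrices.

Take an $n^{-3}$-net of this ball. Since $J\ge\log n$, there are at most $\exp(CJ)$ pairs consisting of a sign vector and a net point. By Bernstein's inequality and a union bound, with probability at least $1-2\exp(-J)$, all these pairs satisfy

$$|(\mathbb P_n-\mathbb P)F_{e,N}|\le C\big(\varepsilon\,(\mathbb PF_{e,N}^2)^{1/2}+\varepsilon^2\big). \tag{11}$$

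Since $1/h\le CJ\le Cn$, moving $N$ by $n^{-3}$ changes $F_{e,N}$ by at most $Cn^{-2}|z|$, where $z=Bu$. With probability at least $1-C/n$ we have $P_n|z|\le n$. On this event, each of $\mathbb P_nF_{e,N}$, $\mathbb PF_{e,N}$ and $(\mathbb PF_{e,N}^2)^{1/2}$ changes by at most $C/n\le C\varepsilon^2$. So (11) extends to the whole ball. Substituting (10) and (11) into (9) proves (8). ∎

**Proof of Theorem 5.** Put $h=n^{-1/(4+k)}$.

For the upper bound, take $\mu=\nu*\gamma_1*\mu_h*\pi$ and $Q_n=\pi*P_n$. Then

$$\mu*P_n-P=\nu*(\gamma_1*\mu_h*Q_n-Q).$$

By Lemma 10, its expected total variation is at most $C(h^2+(nh^k)^{-1/2})=2Ch^2$. If $k=m$, applying Lemma 10 to $P$ and the trivial group gives the same bound for $\mu_h$ itself.

For the lower bound, use the invariant family. Then $J\asymp nh^4$ and $\varepsilon\asymp h^2$. For large $n$, the inequality of arithmetic and geometric means turns (8) into

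$$(N*P_n-Q)L_e\ge c_2h^2-C_2a(N)\qquad\text{for all }N. \tag{12}$$

Work on this event. Let $\mu$ be arbitrary, and set

$$\Delta=\|\mu*P_n-P\|_{TV},\qquad\bar a=\mathbb E_{M\sim\mu}\,a(\pi M).$$

Averaging (12) over $N=\pi M$ and using $|L_e|\le1$ gives $2\Delta\ge c_2h^2-C_2\bar a$. Theorem 4, applied to $\pi*\mu*\nu$, gives

$$c\,\bar a\le\|\pi*\mu*P-Q\|_{hs}\le\Delta+\|P_n-P\|_{hs}.$$

Together these imply $\Delta\ge ch^2-C\|P_n-P\|_{hs}$ for every $\mu$ at once. Since $k\ge1$, we have $n^{-1/2}=o(h^2)$. Hence $R_n\ge ch^2$ with probability tending to one, and so $\mathbb ER_n\ge ch^2$ for large $n$.

Apply McDiarmid's inequality to the lower tail of $R_n$ and to the upper tail of the error of the fixed $\mu$ above. Since $nh^4=n^{k/(4+k)}$, this gives the stated probability. ∎

**Proof of Theorem 6.** Put $h=(n\delta^{m-k})^{-1/(4+k)}$. The assumed range of $\delta$ gives

$$n^{-1/(4+k)}\le h\le n^{-1/(4+m)}\le\delta.$$

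Change coordinates so that $P=Q$. This conjugates all matrices and changes $\|M-I\|$ by at most a fixed factor $\Lambda\ge1$ in either direction.

For the upper bound, take $\gamma_{\delta/(3\Lambda)}*\mu_{h/(3\Lambda)}$. Its matrices are within $\delta/\Lambda$ of $I$, so it is admissible in the original coordinates. By Lemma 10, its expected error is at most $C(h^2+(nh^k\delta^{m-k})^{-1/2})=2Ch^2$.

For the lower bound, put $K=\max\{1,2C_1\Lambda/c_1\}$. If $\delta\ge1/K$, then $h\asymp n^{-1/(4+k)}$, and the bound follows from $R_n(\delta)\ge R_n$ and Theorem 5.

Otherwise, use the local family with $s=K\delta\in[h,1]$. Again $J\asymp nh^4$ and $\varepsilon\asymp h^2$, so Lemma 11 applies for large $n$. Every admissible matrix $N$ has $\|N-I\|\le\Lambda\delta$, and hence $C_1\zeta(N)\le c_1/2$. Thus (12) holds for all admissible $N$. The argument following (12) gives $\mathbb ER_n(\delta)\ge ch^2$, uniformly in $\delta$. McDiarmid's inequality completes the proof, since $nh^4\ge n^{k/(4+k)}$. ∎

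### B.5 Proofs of Propositions 8 and 9

**Proof of Proposition 8.** Under $\mu_h$, the matrices $M-I$ and $I-M$ have the same law. Taylor's formula, as in Lemma 10, therefore gives finite signed measures $\sigma_l$ with

$$\Big\|\mu_h*P-P-\sum_{l=1}^{j-1}h^{2l}\sigma_l\Big\|_{TV}\le C_jh^{2j}.$$

For $0<t_1<\dots<t_j\le1$, let $\alpha_i=\prod_{l\ne i}t_l^2/(t_l^2-t_i^2)$. Lagrange interpolation at zero gives $\sum_i\alpha_i=1$ and $\sum_i\alpha_it_i^{2l}=0$ for $1\le l<j$. As $t_1\to0$ with the other nodes fixed, $\alpha_1\to1$ and the other weights tend to zero. Fix nodes for which $\sum_i\alpha_i^+\le1+\eta$, and set

$$\epsilon_n=\Big\|\sum_i\alpha_i\,\mu_{t_i\delta}*P_n-P\Big\|_{TV}.$$

The expansion and Lemma 10 for the trivial group give

$$\mathbb E\epsilon_n\le C_{j,\eta}\big(\delta^{2j}+(n\delta^m)^{-1/2}\big)=2C_{j,\eta}\,n^{-2j/(4j+m)}.$$

For a model as in the statement, each $\mathcal E_{\mathcal F}(f,\mu_{t_i\delta})$ is nonnegative. Hence

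$$\mathcal E_{gen}(f)\le\sum_i\alpha_i\,\mathcal E_{\mathcal F}(f,\mu_{t_i\delta})+\epsilon_n\le(1+\eta)\,\mathcal E_{\mathcal F}(f,\mu)+\epsilon_n,$$

where $\mu=\sum_i\alpha_i^+\mu_{t_i\delta}\big/\sum_i\alpha_i^+$. ∎

**Proof of Proposition 9.** Suppose that $r<m$. Then $\ker\pi$ contains a line, so the continuous function $\sum_yp_y$ has positive integral over $\ker\pi$. The density of $u=\pi z$ is therefore positive near zero. Choose $K>0$ with $\nu(\|B\|\le K)\ge1/2$. Since $P=\nu*Q$, for small $t$ we obtain

$$P(|z|\le t)\ge\tfrac12\,Q(|u|\le t/K)\ge ct^r.$$

But the densities of $P$ are bounded, so $P(|z|\le t)\le Ct^m$. Letting $t\to0$ gives a contradiction. ∎
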